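# Reconstructing a Power System Area from Its Critical Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In critical region projection, each area reports a polyhedron and a quadratic cost to a coordinator. These messages have been regarded as revealing nothing about the interior of the area. This paper determines when they reveal the whole network. Consider a DC area with generic parameters and a dispatchable unit at every internal bus. Its messages under varying, unknown loads determine the one-line diagram, all reactances and all marginal cost curves if and only if no part of the area is attached through a single bus. Two boundary buses suffice for an area of any size, no line has to be congested, and the reconstruction takes polynomially many arithmetic operations. For a class of well-connected networks, reconstruction remains possible when all facets due to line limits are withheld.

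## I. Introduction

### A. Motivation

Guo, Tong, Wu, Zhang and Sun [1] introduced critical region projection (CRP) for multi-area economic dispatch. The coordinator proposes boundary phase angles. Each area returns the critical region containing them, with redundant inequalities removed, and its quadratic cost on that region. One argument made for CRP is that these low-dimensional objects say nothing about the inside of an area [1, Sections IV-B and V-D]. Later coordination methods exchange similar objects [2], [3].

The argument is plausible. Seen from two boundary buses, a passive DC network of any size is a single reactance. The coordinator knows neither the loads nor the number of internal buses, and the facets it receives carry no names.

Dispatch, however, is repeated every few minutes on the same network. This paper therefore asks: *can a coordinator who follows the protocol, and merely keeps the messages, reconstruct the area?*

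### B. Related Works

Work on network identification can be divided according to the data available.

The first group uses the boundary response, that is, the Kron-reduced admittance matrix. It determines the conductances of rectangular and critical circular planar networks [4]–[6], and [7] gives a test for generic recovery on other known graphs. The resulting privacy risk for reduced grid models is discussed in [8]. With $m$ boundary buses the response contains only $m(m-1)/2$ numbers, which bounds the number of lines these methods can recover.

The second group uses market data. Kekatos, Giannakis and Baldick [9] estimate the Laplacian, up to scale, from congestion prices at all buses, using convex relaxations that are assessed numerically. Birge, Hortaçsu and Pavlin [10] recover transmission constraint parameters from nodal prices and market outcomes. Both rely on congestion and on data indexed by internal buses. An attack on a different distributed dispatch protocol appears in [11].

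Several tools below are borrowed. Low-rank changes between neighboring critical regions are known in parametric programming [12]. The role of the inverse Laplacian in congestion prices is central to [9]. Lemma 1 is due to Linial, Lovász and Wigderson [13], and the change of weights in Lemma 4 is Doob's $h$-transform. Section IV-B works inward from the boundary, as [4] and [14] do for a known graph. We are not aware of earlier work that inverts CRP messages.

### C. Summary of contributions

We give a necessary and sufficient condition on the diagram for CRP messages to determine a generic area, together with a reconstruction method (Theorem 2). The method needs no planarity, sparsity, internal measurement or prior knowledge of the diagram. It also recovers lines whose limits never appear in any message. The main difficulty is that facets cannot be followed from one message to the next. We resolve it by showing that facet data which agree pairwise agree globally (Lemma 4).

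We then examine the obvious remedy, which is to withhold the facets caused by line limits. Some networks with $m-2$ lines per internal bus can still be reconstructed, as can square grids of any size from their four corners. Recovery of this kind is impossible beyond about $m-1$ lines per internal bus (Theorem 3).

Section II describes the messages, Section III presents the method, and Section IV proves the results. Section V gives an example and discusses the limitations.

## II. Problem Formulation

### A. Local Dispatch Model

An area is a connected network with boundary buses $B$ and internal buses $I$. Put $m=|B|$, $n=|I|$ and $N=m+n$. Line $uv$ has susceptance $y_{uv}>0$ and a finite limit $f_{uv}>0$, with parallel circuits counted as one line. Let $L$ be the weighted Laplacian of the area, excluding tie-lines.

The boundary state enters only through the area's own boundary angles $\phi\in\mathbb R^B$ and its tie-line exports $p\in\mathbb R^B$. With internal loads $d$ and boundary loads $\bar d$, the local problem of [1] is

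$$
\begin{aligned}
J(\phi,p)=\min_{g,\theta}\ &\sum_{j\in I}(a_jg_j^2+b_jg_j)\\
\text{subject to }&\theta_B=\phi,\quad (L\theta)_B=-p-\bar d,\quad (L\theta)_I=g-d,\\
&y_{uv}|\theta_u-\theta_v|\le f_{uv},\quad \check g\le g\le\hat g .
\end{aligned}\tag{1}
$$

We make the following assumptions.

A1) Each internal bus has one unit, with $a_j>0$ and $\check g_j<\hat g_j$. Boundary buses have none.

A2) The boundary buses can be matched to distinct internal neighbors.

A3) The coordinator knows the tie-line parameters, and the admittance block between $B$ and the foreign boundary buses has full row rank. Thus $(\phi,p)$ can be used as independent coordinates.

A4) Every dispatch interval starts at $\phi=p=0$. The loads of successive intervals are independent and identically distributed. Every nonempty open set of loads that can be served at this state has positive probability.

Assumption A1 is the setting of [1] with all units dispatchable. Assumption A2 follows from the non-degeneracy assumed there, by Lemma 1 below. Assumption A4 is used only to show that suitable messages eventually occur.

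A *message* consists of the facets of a full-dimensional, non-degenerate critical region and the quadratic $J$ on it, up to a constant. Other replies are ignored. The facets may be scaled and ordered arbitrarily. A *record* is a finite collection of messages from the same area under possibly different loads.

A statement holds for a *generic* area if, for each diagram and each choice of limits, it fails only on a null set of $(y,a,b)$. A *spur* is a nonempty set of internal buses that has only one neighbor outside the set. If $m=1$, then $I$ is a spur.

### B. Distribution Vectors

Let $Z=L_{II}^{-1}$, with $Z_{uv}=0$ when $u$ or $v$ is a boundary bus, and put $z_v=(Z_{vj})_{j\in I}$. The *distribution vector* $w_v\in\mathbb R^B$ is the corresponding row of $-ZL_{IB}$ for $v\in I$, and the $v$th unit vector for $v\in B$. Let $\Lambda=L_{BB}-L_{BI}ZL_{IB}$. The flow equations become

$$
\theta_v=w_v^T\phi+z_v^T(g-d),\qquad \sum_{j\in I}w_j(g_j-d_j)=p+\Lambda\phi+\bar d. \tag{2}
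$$

The map $v\mapsto w_v$ is harmonic: at each internal bus it is the $y$-weighted mean of its values at the neighbors. Equivalently, $w_v$ is the distribution of the first boundary bus reached by the $y$-weighted random walk from $v$. Its entries therefore sum to one.

A set $Q$ *separates* $X$ if every path from $X$ to $B$, including a one-bus path, meets $Q$. A set $X$ is *linked* if there are $|X|$ disjoint paths from $X$ to $B$.

***Lemma 1*** [13]:

i) If $Q$ separates $v$, then $w_v$ is a convex combination of $\{w_q:q\in Q\}$.

ii) For generic $y$, the rank of $\{w_v:v\in X\}$ is the least size of a set separating $X$. In particular, these vectors are independent exactly when $X$ is linked.

*Proof:* Stopping the walk at $Q$ gives i), and hence the upper bound in ii). By Menger's theorem, the least size of a separating set equals the largest number of disjoint paths from $X$ to $B$. Take such paths, each stopped at its first boundary bus. Give their lines weight one and all other lines weight $\epsilon$.

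A harmonic extension minimizes energy. Its energy is $O(\epsilon)$, because some extension is constant on each path. As $\epsilon\to0$, the vectors at the starting buses therefore tend to distinct unit vectors. The relevant minor is thus a nonzero rational function of $y$. $\square$

In a spur-free area no single bus separates another bus. For a generic spur-free area, any two distribution vectors are consequently independent. By A2, the internal ones span $\mathbb R^B$.

For distinct buses $u,v$ of such an area, let $\nu_{uv}$ be the first nonzero entry of $w_u-w_v$. Define the *direction* and the *slope vector* of the pair by

$$
\delta_{uv}=\frac{w_u-w_v}{\nu_{uv}},\qquad \sigma_{uv}=\frac{z_u-z_v}{\nu_{uv}}. \tag{3}
$$

Neither depends on the order of $u$ and $v$.

### C. Structure of a Message

Put $\kappa_j=1/(2a_j)$. Let $\check c_j=b_j+2a_j\check g_j$ and $\hat c_j=b_j+2a_j\hat g_j$ be the marginal costs of unit $j$ at its limits. A message is *uncongested* if no line limit is active. Its *free set* $F$ consists of the units that are not at a limit. We call $F$ *spanning* if $\{w_j:j\in F\}$ spans $\mathbb R^B$, and write $F-j$ for $F\setminus\{j\}$.

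***Theorem 1***: Let the area be generic and spur-free.

i) A message is uncongested if and only if the Hessian of $J$ has rank $m$.

ii) In an uncongested message, $F$ is spanning and

$$
\nabla^2_{pp}J=S_F^{-1},\qquad \nabla^2_{p\phi}J=S_F^{-1}\Lambda,\qquad S_F=\sum_{j\in F}\kappa_jw_jw_j^T. \tag{4}
$$

With $\lambda=\nabla_pJ$, the pair $(\phi,\lambda)$ is an affine coordinate system. At interior points of the region, $F=\{j:\check c_j<w_j^T\lambda<\hat c_j\}$.

iii) In these coordinates, every facet is of one of two kinds. A *unit facet* lies in $w_j^T\lambda=\check c_j$ or $w_j^T\lambda=\hat c_j$. A *line facet* belongs to a line $e$ and has normal proportional to

$$
(\delta_e,\psi),\qquad \psi=\sum_{j\in F}\kappa_j\sigma_{e,j}w_j. \tag{5}
$$

*Proof:* i) Use (2) to write the equalities and active limits as $Cg=D[\phi;p]+\text{const}$. Non-degeneracy means that $C$ has full row rank. The Hessian is then $D^T(C\operatorname{diag}(\kappa)C^T)^{-1}D$, which has the rank of $D$. The $m$ balance rows of $D$ contain an identity block in the $p$ columns. An active unit contributes a zero row. An active line contributes the nonzero row $\pm[(w_u-w_v)^T\ \ 0]$, which is independent of the balance rows.

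ii) With no active line, $C$ has full row rank exactly when $F$ is spanning. The multiplier of the balance equation is $\lambda=\nabla_pJ$. The KKT conditions state that

$$
g_j=\kappa_j(w_j^T\lambda-b_j)\ \text{ clipped to }[\check g_j,\hat g_j]. \tag{6}
$$

Substitution in (2) gives $S_F\lambda=p+\Lambda\phi+\text{const}$, and the claims follow.

iii) The region is defined by the line limits and by the requirement that each unit stay on its branch of (6). Substituting (6) in the expression for $\theta_u-\theta_v$ from (2) gives (5). $\square$

## III. Proposed Method

### A. General Approach

The Hessians, the unit hyperplanes and the normals (5) do not depend on the loads. They can therefore be pooled across dispatch intervals. The coordinator discards congested messages, obtains $\Lambda$ from (4), and rewrites every facet in the coordinates $(\phi,\lambda)$. It then recovers the units, the slope vectors and finally $L$.

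### B. Recovering the Units

*Step 1.* Take each facet whose normal has no $\phi$ part, and scale the normal so that its entries sum to one. The facet then reads $w_j^T\lambda=c$. The distinct normals enumerate the internal buses, and the two values of $c$ for bus $j$ are $\check c_j$ and $\hat c_j$. Theorem 1 ii) now gives the free set of every message.

Let $j\in F$. If $F-j$ is not spanning, there is a vector $\xi$ with $\xi^Tw_j=1$ and $\xi^Tw_k=0$ for all $k\in F-j$. Then $\kappa_j=\xi^TS_F\xi$. Otherwise, a message with free set $F-j$ gives

$$
S_F-S_{F-j}=\kappa_jw_jw_j^T .
$$

The operating range is $\hat g_j-\check g_j=\kappa_j(\hat c_j-\check c_j)$. Marginal cost is thus known as a function of output above the minimum. The minimum itself cannot be distinguished from a shift of the unknown local load.

### C. Recovering the Network

*Step 2.* Scale each line facet to the form $(\delta,\psi)$, with the first nonzero entry of $\delta$ equal to one. Let $F$ be its free set. For $j\in F$, define its *reading* at $j$ as follows.

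- If $F-j$ is not spanning, the reading is $\xi^T\psi/\kappa_j$.
- Otherwise, look for a recorded facet $(\delta,\psi')$ with free set $F-j$ such that $\psi-\psi'=t\kappa_jw_j$ for some $t$. If one exists, the reading is $t$.

Whenever a facet has readings at both $j$ and $k$, enter the pair of readings in a table $\mathcal T_\delta(j,k)$.

*Step 3.* For $U\subseteq I$ with $|U|\ge2$, call $\zeta\in\mathbb R^U$ *consistent* for $\delta$ if $(\zeta_j,\zeta_k)\in\mathcal T_\delta(j,k)$ for all distinct $j,k\in U$. For each observed $\delta$, list the consistent vectors on two buses. Extend the list one bus at a time until $U=I$.

*Step 4.* Assign two end buses $u,v$ to each nonzero $\zeta$ in the final lists. If $\zeta$ has a positive entry, $u$ is the bus of its largest entry. If it has a negative entry, $v$ is the bus of its smallest entry. An end not found in this way is the boundary bus for which $w_u-w_v$ is a positive multiple of $\delta$.

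Solve the equations $z_u-z_v=\nu_{uv}\zeta$, with $z=0$ on $B$, to obtain $Z$. With $W=[w_j]_{j\in I}$, return

$$
L_{II}=Z^{-1},\qquad L_{IB}=-Z^{-1}W^T,\qquad L_{BB}=\Lambda+WZ^{-1}W^T. \tag{7}
$$

The off-diagonal entries of $L$ give the diagram and the susceptances.

## IV. Performance Analysis

### A. Exactness and Computation Cost

Call a record *complete* if, for some forest $K$ of $n$ lines connecting every internal bus to $B$, the following hold.

C1) Each of the $2n$ unit hyperplanes appears as a facet of an uncongested message.

C2) For all distinct $j,k\in I$ there is a spanning set $F\ni j,k$ with the following property. For each spanning set among $F$, $F-j$ and $F-k$, every line of $K$ appears as a facet of some uncongested message with that free set.

These conditions involve $O(n^3)$ messages, and adding messages preserves them.

***Theorem 2***:

i) For a generic spur-free area, Steps 1–4 applied to any complete record return $L$ and all triples $(a_j,\check c_j,\hat c_j)$, up to the numbering of the internal buses. The number of arithmetic operations is polynomial in $N$ and the size of the record.

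ii) For such an area, under A4, the first messages of the dispatch intervals almost surely form a complete record after finitely many intervals.

iii) If the area has a spur, a continuum of susceptance vectors produces the same messages for all loads and boundary states.

We first prove four lemmas, all for a generic spur-free area.

***Lemma 2***: The forest $K$ and the sets $F$ can be chosen so that each message required by C1 and C2 is sent at $\phi=p=0$ for a nonempty open set of loads.

*Proof:* We begin with the forest. The internal angles that satisfy all line limits when $\theta_B=0$ form a bounded polytope $\mathcal P\subset\mathbb R^I$ with the origin in its interior. Two lines can define the same facet only if they join one internal bus to $B$ and have equal ratios $f/y$. This is excluded for generic $y$.

The lines defining facets of $\mathcal P$ connect every internal bus to $B$. Otherwise the angles of a component missing $B$ could be shifted without bound. Choose $K$ among these lines.

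Next we choose the free sets. The unit hyperplanes cut the space of prices $\lambda$ into open cells, each with a fixed free set. Given $j\ne k$, choose one hyperplane of each unit, and extend $w_j,w_k$ to a basis using other internal buses. Take a point on both hyperplanes at which the other basis units are free. For generic $b$, no third hyperplane contains the intersection of the two, so the point can be chosen on no other hyperplane. Three of the four adjacent cells have free sets $F$, $F-j$ and $F-k$, where $F$ contains the basis. The first has both chosen hyperplanes as walls.

Finally we choose the loads. Let $\lambda^0$ lie in any cell with a spanning free set, and let $g^0$ be given by (6). Let $\theta^0$ be any interior point of $\mathcal P$, extended by zero on $B$. Set

$$
d=g^0-(L\theta^0)_I,\qquad \bar d=-(L\theta^0)_B .
$$

Then $(g^0,\theta^0)$ satisfies the KKT conditions at $\phi=p=0$. The message is uncongested, and $(0,\lambda^0)$ satisfies all inequalities of its region strictly.

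To obtain a unit facet, take $\theta^0=0$ and $\lambda^0$ close to a relative interior point of the desired wall. A small change in $\lambda$ reaches that wall while all other inequalities remain strict.

To obtain the facet of $uv\in K$, take $\theta^0$ close to a relative interior point of its facet of $\mathcal P$. Changing $\phi$ by $t(w_u-w_v)$ at fixed $\lambda$ changes $\theta_u-\theta_v$ by $t\|w_u-w_v\|^2$. A small $t$ therefore brings this line to its limit while all other inequalities remain strict.

In both cases the normals are fixed. The offsets and the price at $\phi=p=0$ vary continuously with the loads, so the conclusion holds for all nearby loads. $\square$

***Lemma 3***: If a facet of line $e$ has a reading at $j$, that reading is $\sigma_{e,j}$.

*Proof:* If $F-j$ is not spanning, this follows directly from (5). Otherwise the second facet belongs to some line $e'$, and

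$$
\sum_{k\in F-j}\kappa_k(\sigma_{e,k}-\sigma_{e',k})w_k=(t-\sigma_{e,j})\kappa_jw_j .
$$

No $w_k$ with $k\ne j$ is parallel to $w_j$. Unless all the differences on the left vanish, requiring that side to be parallel to $w_j$ is a nontrivial linear condition on $\kappa$. There are finitely many choices of $(e,e',F,j)$, so generic $a$ avoids all such conditions. Hence the left side is zero and $t=\sigma_{e,j}$. $\square$

Entries of different tables may come from different lines. When $m=2$, all lines even share one direction. The next lemma shows that combining the entries still produces no false equation.

***Lemma 4***: If $\zeta\in\mathbb R^U$ is consistent for $\delta$, there are distinct buses $s,t$ with $\delta_{st}=\delta$ and $\sigma_{st}|_U=\zeta$.

*Proof:* For $k\in U$, lift each bus $v$ to the point $(w_v,Z_{vk})$. The $m+1$ coordinates form a basis of the functions harmonic outside $B_k=B\cup\{k\}$. The lifted points are therefore an invertible linear image of the distribution vectors $\tilde w_v$ for the boundary $B_k$. A line $e$ lifts to a segment parallel to $(\delta_e,\sigma_{e,k})$.

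*Parallel segments are collinear.* Suppose that $uv$ and $u'v'$ lift to parallel segments. Parallelism is the vanishing of rational functions of $y$. Since $y$ is generic, it then holds for all positive weights.

For positive $\tau\in\mathbb R^{B_k}$, put $h_x=\tau^T\tilde w_x$ and consider the weights $y_{xx'}h_xh_{x'}$. If $q$ is harmonic at $x\notin B_k$, then

$$
\sum_{x'}y_{xx'}h_xh_{x'}\Big(\frac{q_{x'}}{h_{x'}}-\frac{q_x}{h_x}\Big)
=h_x\sum_{x'}y_{xx'}(q_{x'}-q_x)-q_x\sum_{x'}y_{xx'}(h_{x'}-h_x)=0 .
$$

The new distribution vectors are thus $\operatorname{diag}(\tau)\tilde w_x/h_x$. Parallelism for the new weights gives

$$
h_v\tilde w_u-h_u\tilde w_v\in\operatorname{span}(\tilde w_{u'},\tilde w_{v'}).
$$

As $\tau$ varies, $(h_u,h_v)$ covers an open subset of the plane. Both $\tilde w_u$ and $\tilde w_v$ therefore belong to this span, and the four points are collinear.

*Each collinear set has two exits.* All lines $e$ with $\delta_e=\delta$ and $\sigma_{e,k}=\zeta_k$ lift into one straight line. Let $P_k$ be the set of buses lifted into it. By Lemma 1 for the boundary $B_k$, two buses $s_k,t_k$ separate $P_k$ from $B_k$. The lifted points of $P_k$ lie between those of $s_k$ and $t_k$, so both buses belong to $P_k$.

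Any other bus of $P_k$ is internal. Its neighbors are also separated by $\{s_k,t_k\}$, so they lie in $P_k$.

Call $\delta^Tw_v$ the height of $v$. Heights are harmonic at internal buses and distinct on each $P_k$. Name the ends so that $s_k$ is the lowest bus of $P_k$ and $t_k$ the highest. By consistency and Lemma 3, every intersection $P_j\cap P_k$ contains both ends of a line.

*The sets have two common buses.* Let $s=s_j$ be a highest bus among the $s_k$, and let $t=t_l$ be a lowest bus among the $t_k$. Fix $k$ and start at the lower end of a line in $P_j\cap P_k$.

Suppose the current bus $v$ is not $s_j$. It is neither $t_j$ nor $t_k$, because both sets contain a higher bus. It is not $s_k$, because it is higher than $s_j$. All its neighbors therefore lie in $P_j\cap P_k$, and by harmonicity one of them is lower. Move to that neighbor. The descent must end at $s_j$, so $s\in P_k$. By symmetry, $t\in P_k$.

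The set $P_j\cap P_l$ contains two buses of different heights, both between the heights of $s$ and $t$. Hence $s\ne t$. For every $k\in U$, the lifted points of $s$ and $t$ differ by a multiple of $(\delta,\zeta_k)$, as claimed. $\square$

***Lemma 5***: Let $u\ne v$. The vector $z_u-z_v$ has a positive entry if and only if $u$ is internal. In that case its maximum is attained only at $u$.

*Proof:* Put $\gamma_x=Z_{xu}-Z_{xv}$. Then $\gamma=0$ on $B$, and $(L\gamma)_x\le0$ at every internal $x\ne u$. Suppose the maximum is positive, and let $M\subseteq I$ be the set where it is attained. Every bus of $M$ other than $u$ has all its neighbors in $M$. Connectedness forces $u\in M$. If $M\setminus\{u\}$ were nonempty it would be a spur, so $M=\{u\}$.

For internal $u$, the same argument applies to $x\mapsto Z_{xu}$, since $Z_{uu}>0$. It gives $Z_{uu}>Z_{vu}$, that is, $\gamma_u>0$. $\square$

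*Proof of Theorem 2:* i) Theorem 1 and completeness make Step 1 correct. By C2 and Lemma 3, the vector $\sigma_e$ is consistent for every $e\in K$.

By Lemma 4, each vector listed in Step 3 is the slope vector of a pair $u,v$, which we order so that $\nu_{uv}>0$. Lemma 5, applied to both orders of the pair, shows that Step 4 finds its internal ends. A boundary end is also unique, because an open ray from a point of a simplex contains at most one of its vertices.

All equations of Step 4 are therefore true. They include the equation of each line of $K$, so they determine $Z$. Then (7) gives $L$.

By Lemma 4, every intermediate list in Step 3 has at most $N^2$ members. The remaining work is linear algebra and comparison of pairs of facets, so the total cost is polynomial.

ii) Lemma 2 gives finitely many events, each with positive probability in every interval. Almost surely all of them occur.

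iii) Multiply the susceptances of all lines touching the spur by a common positive factor. The angles in the spur, measured from its attachment bus, are divided by that factor. No flow changes. The constraints on $g$ in (1), and hence the messages, are unchanged. $\square$

### B. Reconstruction Without Line Facets

Suppose now that line facets are withheld. One unit facet per internal bus still reveals $\Lambda$ and the unlabeled set $\{w_j\}$. This takes at most $n$ messages, and the proof of Lemma 2 produces them with all line flows near zero.

Given an ordering of the buses, let $A_v$ consist of $v$ and its later neighbors. The ordering is a *sweep of width $k$* if:

- every internal bus has an earlier neighbor;
- every bus has at most $k$ later neighbors;
- $A_v\cup\{x\}$ is linked whenever $x$ is $v$ or a later bus.

***Theorem 3***: Let the area be generic and spur-free, and let only $\Lambda$ and $\{w_j\}$ be known.

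i) If the diagram has a sweep of width $k$, then $L$ can be computed in $N^{k+O(1)}$ operations, without knowledge of the diagram or the sweep.

ii) For all $n\ge m\ge4$, some diagram with more than $(m-2)n$ lines has a sweep. Every square grid of side at least three, with its four corners as boundary buses, has a sweep of width two.

iii) If there are more than $(m-1)n+\binom m2$ lines, a continuum of susceptance vectors on the same diagram gives the same data.

*Proof:* i) Maintain a set $R$, initially empty, of buses whose lines are all known. For $v\notin R$ put

$$
\rho_v=\sum_{u\notin R}y_{uv}(w_u-w_v).
$$

This vector is known, because the sum over all $u$ is zero for $v\in I$ and is minus the $v$th column of $\Lambda$ for $v\in B$.

Search, in order of increasing $|T|$, for a bus $v\notin R$ and a set $T$ disjoint from $R\cup\{v\}$ with the following properties, where $A=T\cup\{v\}$.

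(a) The bus $v$ is a boundary bus or has a neighbor in $R$.

(b) The vectors $w_u$, $u\in A$, are independent. Their span contains no $w_x$ with $x\notin R\cup A$.

(c) $\rho_v=\sum_{t\in T}\eta_t(w_t-w_v)$ with all $\eta_t\ge0$.

Declare $y_{tv}=\eta_t$, declare that $v$ has no other unknown line, and add $v$ to $R$.

*The search succeeds.* Take the first bus $v$ of the sweep outside $R$, and let $T$ be its true neighbors outside $R$. Then $|T|\le k$, and (a)–(c) follow from the definition of a sweep and Lemma 1.

*Every accepted choice is correct.* By (b), it suffices to show that $T$ contains all neighbors of $v$ outside $R$. Split $v$ into two buses joined by a new line of generic weight. The bus $v^-$ keeps the lines to $R$ and any boundary status. The internal bus $v^+$ keeps the other lines.

Let $x\mapsto\phi^Tw_x$ be a harmonic function vanishing on $A$. By (c), $\phi^T\rho_v=0$. With value zero at $v^\pm$, the function is thus harmonic in the split network too. The distribution vectors of $A'=T\cup\{v^-,v^+\}$ in that network therefore have rank at most $|A|$. By Lemma 1, a set $Q'$ with $|Q'|\le|A|$ separates $A'$.

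Let $Q$ be the image of $Q'$ in the original network. A path avoiding $Q$ lifts to one avoiding $Q'$, so $Q$ separates the image of every bus that $Q'$ separates. By (b), $|Q|=|A|$, and $\{w_q:q\in Q\}$ is a basis of the span in (b). In particular, $Q'$ does not contain both $v^+$ and $v^-$.

If $v^+\notin Q'$, then $Q'$ separates every neighbor of $v^+$. The neighbors of $v$ outside $R$ thus have vectors in that span, and by (b) they belong to $T$.

Suppose instead that $v^+\in Q'$. Then $v^-\notin Q'$, so $v$ is internal and $Q$ separates its neighbors in $R$. There is at least one such neighbor by (a). Choose $\phi$ with $\phi^Tw_v=0$ and $\phi^Tw_q=1$ for $q\in Q\setminus\{v\}$. Since the distribution vectors are distinct, Lemma 1 i) gives $\phi^Tw_x>0$ for every $x\ne v$ separated by $Q$. Condition (c) yields $\phi^T\rho_v\ge0$, whereas harmonicity at $v$ yields

$$
\phi^T\rho_v=-\sum_{r\in R}y_{rv}\,\phi^Tw_r<0 .
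$$

This contradiction proves correctness. There are $N$ searches, each over $O(N^{k+1})$ choices.

ii) Number the buses $1,\dots,N$ and join those whose numbers differ by at most $m-2$. Let the first two and the last $m-2$ be boundary buses. Any nonempty set of internal buses has two neighbors below its first bus and $m-2$ above its last. Hence every set of at most $m$ buses is linked, and the natural order is a sweep. The number of lines is $(m-2)N-\binom{m-1}2>(m-2)n$.

In the grid, let $S$ be a connected set of non-corner buses. If it touches no side, its extreme buses in the four directions give it four neighbors. If it touches two opposite sides, it has two neighbors on each. If it touches, say, the top but not the bottom, it has two neighbors in the top row and one below each column it meets. When it meets only one column, it also has two neighbors in each of its rows.

Thus $S$ has at least four neighbors unless it is a single bus on a side, which has three. The only unlinked sets of at most four buses consist of a side bus and its three neighbors. Order the grid row by row. If $A_v\cup\{x\}$ were such a set, $v$ would be its center, since the grid has no triangle. The set would then contain an earlier neighbor of $v$, which it does not.

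iii) Let $P$ be the $m\times N$ matrix with columns $w_v$, so that $LP^T=[\Lambda;0]$. For signed line weights $\eta$ with Laplacian $L(\eta)$, put $X=L(\eta)P^T$. The matrix $X$ is determined by its internal rows and by $PX$. Its rows sum to zero, and $PX$ is symmetric with zero row sums.

The linear map $\eta\mapsto X$ therefore has rank at most $(m-1)n+\binom m2$, so its kernel contains some $\eta\ne0$. For small $t$, the weights $y+t\eta$ are positive and give the same $w$ and $\Lambda$. $\square$

For $m=2$, part iii) covers every network with a loop. The use of line facets in Theorem 2 is therefore essential to the method.

## V. Numerical Example

### A. 4-bus Area

The following example is computed exactly. An area with boundary buses 1 and 2 sends one message, in which

$$
\nabla^2_{pp}J=\begin{bmatrix}17&-33\\-33&67\end{bmatrix},\qquad
\nabla^2_{p\phi}J=\begin{bmatrix}65&-65\\-130&130\end{bmatrix}.
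$$

With $\Delta=\phi_1-\phi_2$, its region is

$$
\begin{gathered}
45\le3\lambda_1+2\lambda_2\le55,\qquad 95\le7\lambda_1+3\lambda_2\le105,\\
|30\Delta+16\lambda_1+9\lambda_2-250|\le300,\\
|15\Delta-17\lambda_1-8\lambda_2+250|\le150 .
\end{gathered}
$$

The unit facets reveal two internal buses. Bus 3 has $w_3=(0.6,0.4)$ and marginal costs from 9 to 11. Bus 4 has $w_4=(0.7,0.3)$ and marginal costs from 9.5 to 10.5. Equation (4) gives $\kappa_3=1$, $\kappa_4=2$ and $\Lambda_{11}=1.3$.

For the first line facet, $(16,9)=15\kappa_3w_3+5\kappa_4w_4$. Both coefficients are positive and the larger is at bus 3. The line therefore joins bus 3 to the boundary, and its direction selects bus 2. Since $w_3-w_2=(0.6,-0.6)$, the scale is $1/50$ and $z_3=(0.3,0.1)$. Likewise, $(-17,-8)=-5\kappa_3w_3-10\kappa_4w_4$ identifies line 1–4 and gives $z_4=(0.1,0.2)$.

Equation (7) returns

$$
y_{13}=y_{23}=y_{24}=1,\qquad y_{34}=2,\qquad y_{14}=3,\qquad y_{12}=0 .
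$$

This network sends the message at $\phi=p=0$ when both units have range $[0,2]$, $d=(1,1)$, $\bar d=0$, $f_{23}=6$, $f_{14}=9$, and the other limits are 20. All its line flows are then zero, and three of its five lines contribute no facet. Its Kron reduction supplies only the number 1.3.

### B. Discussions

Rescaling, shuffling and pruning the inequalities do not prevent reconstruction, since the definition of a message already allows all three. Reporting only facets near the current boundary state does not prevent it either: the facets in Lemma 2 can be placed arbitrarily close to that state.

The results have the following limitations.

- Arithmetic is exact. We have not analyzed rounding, which is likely to matter for buses far from the boundary.
- Theorem 2 gives no bound on the waiting time. Assumption A4 includes heavy and negative net loads that may be rare. Theorem 3 needs no heavily loaded line, but applies to fewer diagrams.
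- Buses without a dispatchable unit are not treated, and recovery of loads and line ratings is not claimed.
- Without line facets, the range between $m-2$ and $m-1$ lines per internal bus remains open.

## VI. Conclusion

Under A1–A4, the messages of CRP determine the diagram, reactances and marginal cost curves of a generic area exactly when the area has no spur. A coordinator can compute them in polynomially many arithmetic operations from uncongested messages, without departing from the protocol. Withholding line facets does not protect networks that have a sweep. The low dimension of a critical region limits the size of each message, but it does not keep the interior of an area private over repeated dispatch intervals.
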